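# On the Limits of Optimal Solutions to Convergent Sequences of Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a sequence of linear programs (LPs), each having an optimal solution, converges to an LP with a nonempty compact feasible region, and that the coefficients that are zero in the limit are zero throughout. This paper studies the *limit set* of the limiting LP: the set of all points to which optimal solutions of such sequences can converge. In every dimension, each finite union of compact star-shaped semialgebraic sets is shown to be an affine image of a limit set, even when the limiting LP has a unique optimal solution. On the other hand, a limit set always has finitely many points from which all others can be reached inside the set by polygonal paths with a bounded number of segments. For images in the plane, the two results match and give a complete characterization. For instance, every annulus occurs, but a circle does not.

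## 1 Introduction and Notation

When the data of an LP are estimated, rounded, or updated from earlier solutions, the problems actually solved form a sequence

$$\max\ \mathbf{cx}\quad\text{subject to}\quad A^k\mathbf{x}\le\mathbf{b},\qquad(\mathrm{LP}^k)$$

whose matrices converge to that of a limiting problem $\mathrm{LP}^\infty$. Solow, Mathur and Szmerekovsky (2002) prove that limits of optimal solutions of $\mathrm{LP}^k$ are optimal for $\mathrm{LP}^\infty$ under three assumptions. The first is that all of the problems have optimal solutions. The second, boundedness of these solutions, is automatic when $\mathrm{LP}^\infty$ has a compact feasible region. The third requires either bounded dual solutions or feasible points of $\mathrm{LP}^k$ that approach an optimal solution of $\mathrm{LP}^\infty$. The question addressed here is how much of the conclusion survives without the third assumption.

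Other sufficient conditions for continuity are given by Dantzig, Folkman and Shapiro (1967), Martin (1975), and Wets (1985), and Robinson (1977) characterizes stability under arbitrary perturbations. Avrachenkov et al. (2012) analyze discontinuous behavior along a single linear perturbation. The models closest to the present one come from interval linear programming. Garajová and Hladík (2019) study topological properties of the set of all optimal solutions for fixed intervals, and Hladík (2023) studies the worst optimal value of a regular LP as the intervals shrink. These works do not describe the set of all limits for an unstable LP. The construction below is in the spirit of the universality theorems of Mnëv (1988) and Abrahamsen, Adamaszek and Miltzow (2018), although here some semialgebraic sets turn out to be impossible.

If every entry of the matrix and the right-hand side may vary, the question has a simple answer. When $\mathrm{LP}^\infty$ has a strictly feasible point, all limits are optimal. Otherwise, there is a nonzero $\mathbf u\ge\mathbf 0$ with $\mathbf uA^\infty=\mathbf 0$ and $\mathbf{ub}=0$. Given any feasible $\bar{\mathbf x}$, adding $\mathbf c(\mathbf x-\bar{\mathbf x})/k$ to the left side of a row with $u_i>0$ makes $\bar{\mathbf x}$ optimal. The limits therefore form either the optimal face or the whole feasible region.

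That perturbation, however, inserts variables into a constraint in which they do not appear. In most models the zeros are structural, and only the nonzero coefficients are approximated. This is the case considered from here on.

### 1.1 Examples and Counter Examples

Solow et al. (2002) conjecture two combinatorial conditions under which their third assumption holds. Neither is sufficient as stated, even when zeros are preserved.

**Example 1: A Sequence of LPs with No Redundant Constraints Whose Optimal Solutions Have the Wrong Limit.**

$$\begin{array}{ll}\max & x_1\\ \text{s.t.} & x_1-x_2\le0,\qquad -x_1+(1+\tfrac1k)x_2\le0,\\ & x_1+x_3\le1,\qquad -x_1\le1,\qquad -x_3\le0.\end{array}$$

The unique optimal solution of $\mathrm{LP}^\infty$ is $(1,1,0)$, but the first two constraints of $\mathrm{LP}^k$ imply $x_1\le0$. The feasible region of $\mathrm{LP}^k$ has five facets, so no constraint is redundant. This refutes their Conjecture 2.2, whose hypothesis is that constraints redundant for $\mathrm{LP}^k$ are also redundant for $\mathrm{LP}^\infty$.

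With the objective $-x_3$, the same three constraints are binding at the optimal solution $(\frac12,\frac12,0)$ of $\mathrm{LP}^\infty$ and the optimal solution $\mathbf 0$ of $\mathrm{LP}^k$. This refutes their Conjecture 2.1, whose hypothesis is that binding constraints persist. That conjecture does hold if the chosen solution of $\mathrm{LP}^\infty$ is a vertex, since linearly independent binding rows then force the solutions to converge to it.

**Example 2: An LP for Which the Limits of Optimal Solutions Fill a Curved Surface.** Let $\mathrm{LP}^\infty$ be

$$\begin{array}{ll}\max & z_1+z_2\\ \text{s.t.} & y_i\le z_i\le2y_i,\qquad y_i+z_i\le s_i,\qquad s_i\le y_i+z_i\qquad(i=1,2),\\ & y_1+y_2\le1.\end{array}$$

Adding $(z_i-ay_i)/k$ to the left side of $y_i+z_i\le s_i$ imposes $z_i\le ay_i$. For $1\le a\le2$, every feasible point with $y_1+y_2=1$ and $\mathbf z=a\mathbf y$ is then optimal. For $a=0$, only the origin is feasible.

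There are no other limits. Each triple $(y_i,z_i,s_i)$ can be rescaled separately, so optimality forces a nonzero limit to have $y_1+y_2=1$ and, if both $y_i$ are positive, equal ratios $z_i/y_i$. In the coordinates $(y_1,z_1,z_2)$, the limits thus consist of one point and a two-dimensional patch of the hyperbolic paraboloid $z_1=y_1(z_1+z_2)$.

### 1.2 Notation

Fix real data $A^\infty\in R^{m\times n}$, $\mathbf b$, and $\mathbf c$. Let $\mathrm{LP}(A)$ be the problem with matrix $A$, let $P(A)$ be its feasible region, and let $X(A)$ be its set of optimal solutions. The vector of ones is $\mathbf e$, and the unit vectors are $\mathbf e^j$. Except in Theorem 3.4, the following is in force.

**Assumption 1:** $P(A^\infty)$ is nonempty and compact.

A sequence $(A^k)\to A^\infty$ is **admissible** if $A^k_{ij}=0$ whenever $A^\infty_{ij}=0$ and each $X(A^k)$ is nonempty. After finitely many terms are dropped, $A^k$ and $A^\infty$ have the same signs. The **limit set** is

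$$\Lambda=\{\lim\mathbf x^k:\ (A^k)\text{ is admissible},\ \mathbf x^k\in X(A^k),\ (\mathbf x^k)\text{ converges}\}.$$

Letting the nonzero entries of $\mathbf b$ and $\mathbf c$ vary as well gives the same set, because such changes can be absorbed by rescaling rows and variables by factors that tend to 1.

A set is **semialgebraic** if it is a finite Boolean combination of sets defined by polynomial inequalities. It is **star-shaped** if it has a point that is joined to each of its points by a segment in the set. Call a set $T$ **finitely linked** if there are a finite set $V\subseteq T$ and an integer $\ell$ such that every point of $T$ is joined to a point of $V$ by a polygonal path in $T$ with at most $\ell$ segments. This is a variant of the $L_n$ sets of Bruckner and Bruckner (1962).

Two questions are addressed:

1. Which sets can be obtained as affine images of $\Lambda$?
2. What structure must $\Lambda$ have under Assumption 1 alone?

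Theorem 3.1 obtains every finite union of compact star-shaped semialgebraic sets, and Theorem 3.2 shows that $\Lambda$ is always finitely linked. Theorem 3.3 shows that neither result can be improved for images in the plane.

Finally, let $U(\epsilon)$ be the set of matrices $A$ with $|A_{ij}-A^\infty_{ij}|\le\epsilon|A^\infty_{ij}|$ for all $i,j$, and let $O(\epsilon)=\bigcup_{A\in U(\epsilon)}X(A)$.

**Observation 1.1** *Under Assumption 1, there is an $\epsilon_0\in(0,1)$ such that the sets $P(A)$, $A\in U(\epsilon_0)$, lie in one ball. Moreover,*

$$\Lambda=\bigcap_{0<\epsilon\le\epsilon_0}\operatorname{cl}O(\epsilon)$$

*is a nonempty compact semialgebraic subset of $P(A^\infty)$.*

Indeed, as in Theorem 2.1 of Solow et al. (2002), an unbounded sequence of feasible points would yield a recession direction of $P(A^\infty)$. The formula restates the definition of $\Lambda$, and the Tarski–Seidenberg theorem shows that this set is semialgebraic. The facts on semialgebraic sets used in this paper can be found in Bochnak, Coste and Roy (1998).

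## 2 Preliminary Results

### 2.1 Encoding a Semialgebraic Set in a Polyhedral Cone

A **binomial system** in unknowns $\mathbf p=(p_0,\ldots,p_d)$, $d\ge1$, consists of

- a matrix $G$ such that every nonzero solution of $G\mathbf p\le\mathbf 0$ has all coordinates positive, and
- a set $Q\subseteq\{0,\ldots,d\}^4$ containing $(j,0,0,j)$ for $j=1,\ldots,d$.

Its solution set is

$$S=\{\mathbf p:\ p_0=1,\ G\mathbf p\le\mathbf 0,\ p_{i_1}p_{i_2}=p_{i_3}p_{i_4}\text{ for all }(i_1,i_2,i_3,i_4)\in Q\}.$$

The quadruples $(j,0,0,j)$ do not affect $S$, but they are needed in the construction.

**Lemma 2.1** *Every compact semialgebraic set $T$ is a linear image of the solution set of a binomial system.*

**Proof.** By Theorem 2.7.2 of Bochnak et al. (1998), a closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities. Write $T=\bigcup_a\{\mathbf x:f_{ab}(\mathbf x)\ge0\text{ for all }b\}$, and let $C>0$ bound all $|x_j|$ and $|f_{ab}|$ on $T$. Then $T$ is the projection of the zero set of

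$$\prod_a\sum_b\big(f_{ab}(\mathbf x)-\sigma_{ab}\big)^2$$

on the box $|x_j|\le C$, $0\le\sigma_{ab}\le C$. Hence $T$ is an affine image of the zero set of a polynomial $F$ on a box whose sides are all $[1,2]$.

Introduce an unknown $p_j$ for each monomial of degree at most $\max\{1,\deg F\}$, with $p_0$ representing 1. For a monomial of degree $D$, impose $p_0\le p_j\le2^Dp_0$. If $D\ge2$, factor it into two monomials of lower degree and impose the corresponding equation $p_jp_0=p_{j'}p_{j''}$. Both the equation $F=0$ and the affine map onto $T$ are now linear in $\mathbf p$. □

Given a binomial system, let $I=\{-1,1\}\times Q$, with elements $i=(i_0,i_1,i_2,i_3,i_4)$. Introduce nonnegative variables $\mathbf v=(\boldsymbol\xi,\mathbf y,\mathbf z,\mathbf s,r,t)$, where $\boldsymbol\xi=(\xi_0,\ldots,\xi_d)$ and $\mathbf y,\mathbf z,\mathbf s\in R^I$. With the abbreviation

$$\mathbf w^i=i_0\,(y_i\mathbf e^{i_1}-z_i\mathbf e^{i_3})\in R^{d+1},$$

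let $K$ be the polyhedral cone defined by $\mathbf v\ge\mathbf 0$ and

$$G\boldsymbol\xi\le\mathbf 0,\tag{1}$$

$$y_i+z_i\le s_i,\qquad s_i\le y_i+z_i\qquad(i\in I),\tag{2}$$

$$-r\le y_i-\xi_{i_2}\le r,\qquad -r\le z_i-\xi_{i_4}\le r\qquad(i\in I),\tag{3}$$

$$t\le r,\qquad r\le\mathbf e\boldsymbol\xi,\qquad(r-t)\mathbf e\le\sum_{i\in I}\mathbf w^i.\tag{4}$$

On $K$, every coordinate is at most a constant times $\xi_0$. For $\mathbf p\in S$, let $\mathbf v(\mathbf p)$ be the point

$$\boldsymbol\xi=\mathbf p,\qquad y_i=p_{i_2},\qquad z_i=p_{i_4},\qquad s_i=y_i+z_i,\qquad r=t=0.$$

This point is in $K$ because the vectors $\mathbf w^i$ cancel in pairs. It also satisfies $\mathbf p\mathbf w^i=0$ for every $i$.

It may help to regard $\mathbf w^i$ as a trade between two of $d+1$ goods. A perturbation of (2) sets an exchange rate for each trade separately. If the trades cannot be combined to yield a surplus of every good, then they are supported by a common price vector, and this is what produces the quadratic equations. The next two lemmas make the idea precise.

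**Lemma 2.2** *For each $\mathbf p\in S$, there are arbitrarily small changes in the nonzero coefficients of (1)–(4) that turn $K$ into the ray $\{\lambda\mathbf v(\mathbf p):\lambda\ge0\}$.*

**Proof.** Let $\eta>0$ be small. Add $\eta\,\mathbf p\mathbf w^i$ to the left side of the first inequality in (2), which changes only the coefficients of $y_i$ and $z_i$. Also replace $t\le r$ by $t\le(1-\eta)r$. Every point of the ray satisfies the new system.

Conversely, any solution has $\mathbf p\mathbf w^i\le0$ by (2). Multiplying the last inequality in (4) by $\mathbf p$ gives

$$0\le\eta r\,(\mathbf{pe})\le(r-t)(\mathbf{pe})\le\sum_i\mathbf p\mathbf w^i\le0.$$

Thus $r=t=0$, and (3) gives $y_i=\xi_{i_2}$ and $z_i=\xi_{i_4}$. For $i=(\pm1,j,0,0,j)$, the inequalities $\mathbf p\mathbf w^i\le0$ now give $\xi_j=\xi_0p_j$. Hence $\mathbf v=\xi_0\mathbf v(\mathbf p)$. □

**Lemma 2.3** *Let $K^k$ be cones whose coefficient matrices converge to that of $K$ and have the same signs. Suppose that $\mathbf v^k\in K^k$ and $(\mathbf v^k)\to\bar{\mathbf v}$, with $\bar\xi_0>0$. Then at least one of the following holds:*

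*(a) $\bar{\mathbf v}=\bar\xi_0\mathbf v(\mathbf p)$ for some $\mathbf p\in S$.*

*(b) There is an $r^*>0$ such that, for all large $k$, $K^k$ contains a point with $\boldsymbol\xi=\boldsymbol\xi^k$ and $r\ge r^*$.*

**Proof.** If $\bar r>0$, then the points $\mathbf v^k$ themselves establish (b). So let $\bar r=0$. Since $\bar{\mathbf v}\in K$, it follows that $\bar t=0$, $\bar y_i=\bar\xi_{i_2}$, $\bar z_i=\bar\xi_{i_4}$, and $\bar{\boldsymbol\xi}>\mathbf 0$. By Ville's theorem of the alternative, one of two cases occurs.

*Case 1: There is a nonzero $\boldsymbol\pi\ge\mathbf 0$ with $\boldsymbol\pi\bar{\mathbf w}^i\le0$ for all $i$.* Using both signs $i_0$ gives

$$\pi_{i_1}\bar\xi_{i_2}=\pi_{i_3}\bar\xi_{i_4}\qquad\text{for all }(i_1,i_2,i_3,i_4)\in Q.\tag{5}$$

In particular, $\pi_j\bar\xi_0=\pi_0\bar\xi_j$ for every $j$, so $\boldsymbol\pi$ is a positive multiple of $\bar{\boldsymbol\xi}$. Then (5) shows that $\bar{\boldsymbol\xi}/\bar\xi_0\in S$, and (a) holds.

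*Case 2: There are $\theta_i\ge0$ with $\sum_i\theta_i\bar{\mathbf w}^i>\mathbf 0$.* After scaling, assume that all $\theta_i\le1$. Choose $r^*$ and $\delta$ with

$$\max_j\bar\xi_j<r^*<\mathbf e\bar{\boldsymbol\xi},\qquad0<\delta<r^*,\qquad\delta\mathbf e<\sum_i\theta_i\bar{\mathbf w}^i.$$

Modify $\mathbf v^k$ by multiplying each triple $(y_i^k,z_i^k,s_i^k)$ by $\theta_i$ and setting $r=r^*$ and $t=r^*-\delta$. The new point is nonnegative. It satisfies the perturbed rows (1), since $\boldsymbol\xi^k$ is unchanged. It satisfies the perturbed rows (2), since each is homogeneous and involves a single triple. Finally, the new points converge to a point that satisfies (3) and (4) strictly, so they satisfy the perturbed versions of these rows for large $k$. Thus (b) holds. □

### 2.2 Relaxing a Single Coefficient

The restriction on limit sets comes from the way in which optimal solutions move when one coefficient is loosened.

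**Lemma 2.4** *Let Assumption 1 hold and let $0<\epsilon\le\epsilon_0$. Suppose that $A',A''\in U(\epsilon)$ differ only in entry $(i,j)$, and that $\mathbf x\in X(A')$ satisfies $A''_{ij}x_j<A'_{ij}x_j$. Then $\mathbf x$ is joined to each point of $X(A'')$ by a polygonal path in $O(\epsilon)$ with at most $\ell_0$ segments, where $\ell_0$ depends only on $m$ and $n$.*

**Proof.** For $0\le\tau\le1$, put $A(\tau)=(1-\tau)A'+\tau A''$ and $X_\tau=X(A(\tau))$. The point $\mathbf x$ is feasible for every $\tau$ and satisfies row $i$ strictly when $\tau>0$. Thus each $X_\tau$ is a nonempty convex subset of $O(\epsilon)$.

The map $\tau\mapsto X_\tau$ has a closed graph. To see this, let $\tau_k\to\tau$ and let $\mathbf x^k\in X_{\tau_k}$ converge to $\bar{\mathbf x}$, which is then feasible at $\tau$. If $\tau=0$, optimality of $\bar{\mathbf x}$ follows from $\mathbf{cx}^k\ge\mathbf{cx}$. If $\tau>0$, take $\mathbf x'\in X_\tau$ and $0<\delta<1$. The point $(1-\delta)\mathbf x'+\delta\mathbf x$ satisfies row $i$ strictly at $\tau$, and the other rows do not change, so it is feasible at $\tau_k$ for large $k$. Letting $k\to\infty$ and then $\delta\to0$ gives $\mathbf c\bar{\mathbf x}\ge\mathbf{cx}'$.

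For each $\tau$ there is an optimal basis, that is, a set of $n$ independent rows whose primal and dual basic solutions are both feasible. By Cramer's rule, whether a given set of rows is an optimal basis is determined by the signs of the minors of

$$\begin{pmatrix}A(\tau)&\mathbf b\\ \mathbf c&0\end{pmatrix}.$$

Each minor is affine in $\tau$. If there are $N$ minors, then at most $N$ points divide $(0,1)$ into open intervals, on each of which a single basis is optimal throughout.

On such an interval, the basic solution is continuous and bounded. It stays on a fixed line, because at least $n-1$ of its independent defining equations do not depend on $\tau$. The closure of its range is therefore a segment, possibly a point. By the closed graph property, this segment lies in $O(\epsilon)$ and meets $X_\tau$ at both endpoints $\tau$ of the interval. Joining consecutive segments inside these convex sets gives the required path, with $\ell_0=2N+3$. □

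### 2.3 Finitely Linked Sets in the Plane

**Lemma 2.5** *A compact, semialgebraic, finitely linked set $T\subseteq R^2$ is a finite union of compact star-shaped semialgebraic sets.*

**Proof.** Say that one point *sees* another if the segment between them lies in $T$. The set seen from a point of $T$ is compact, semialgebraic, and star-shaped. By compactness, it suffices to show that each $\mathbf o\in T$ has a neighborhood in $T$ that is seen from finitely many points.

Fix a direction at $\mathbf o$, and choose coordinates $(x,y)$ in which $\mathbf o$ is the origin and this direction is the positive $x$-axis. Since the circle of directions is compact, it suffices to find $\kappa,\delta>0$ such that $T\cap W$ is seen from finitely many points, where

$$W=\{(x,y):0<x\le\delta,\ |y|\le\kappa x\}.$$

In a punctured neighborhood of $\mathbf o$, the boundary of $T$ consists of finitely many semialgebraic arcs, each with a tangent direction at $\mathbf o$. Choose $\kappa$ so that no such direction, other than the positive $x$-axis, lies in the sector $|y|\le\kappa x$. For small $\delta$, the boundary of $T$ in $W$ then consists of finitely many disjoint graphs of differentiable functions $f$ on $(0,\delta]$. Each of them satisfies $|f'|<\kappa$, has $f(x)\to0$ and $f'(x)\to0$ as $x\to0$, and is either identically zero or strictly monotone.

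Hence $T\cap W$ has finitely many components, each of the form

$$C=\{(x,y):0<x\le\delta,\ f(x)\le y\le g(x)\},$$

where $f\le g$ are among these functions and $\pm\kappa x$. If $g(x)=\kappa x$, then $(\delta,\kappa\delta)$ sees all of $C$, since a segment from $C$ to that point is vertical or has slope at least $\kappa\ge f'$. The case $f(x)=-\kappa x$ is symmetric. If $f\le0\le g$, then $(\delta,0)$ sees all of $C$ by monotonicity.

In the remaining case, both graphs are tangent to the axis and either $f>0$ or $g<0$. Consequently,

$$\text{no segment from }\mathbf o\text{ to a point of }C\text{ lies in }C\cup\{\mathbf o\}.\tag{6}$$

It is shown next that this case cannot occur. Take $V$ and $\ell$ from the definition of a finitely linked set, and let $Z_j$ be the set of points reachable from $V$ in $T$ with at most $j$ segments. The claim is that no set $Z_j\cap C$ accumulates at $\mathbf o$. This holds for $j=0$ because $V$ is finite.

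Suppose that $Z_{j-1}$ misses $C'=C\cap\{x<\delta'\}$, where $0<\delta'<\delta$. The set $C'$ is open in $T$, and its closure adds only $\mathbf o$ and points of $C$ on the line $x=\delta'$. A point $\mathbf a\in Z_j\cap C'$ sees a point of $Z_{j-1}$. The segment toward that point must leave $C'$, and by (6) it cannot first do so at $\mathbf o$. Thus $C$ contains a segment from $\mathbf a$ to the line $x=\delta'$. If such points $\mathbf a$ accumulated at $\mathbf o$, a limit of these segments would violate (6).

The claim follows by induction. But $Z_\ell\cap C=C$ does accumulate at $\mathbf o$, a contradiction. □

## 3 The Main Results on Limit Sets

The first theorem shows how badly the conclusion of Solow et al. (2002) can fail when only their third assumption is removed.

**Theorem 3.1** *Let $T\subseteq R^q$ be a nonempty finite union of compact star-shaped semialgebraic sets. Then there are an LP satisfying Assumption 1 and an affine map $\Phi$ with $\Phi(\Lambda)=T$. The LP has a unique optimal solution, and every point of $\Lambda$ is a limit of optimal solutions that are unique, and hence basic, for the approximating problems.*

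**Proof.** Write $T=T_1\cup\cdots\cup T_H$, where $T_h$ is star-shaped about $\mathbf a^h$. By Lemma 2.1, $T_h-\mathbf a^h=L_h(S_h)$ for a linear map $L_h$ and the solution set $S_h$ of a binomial system. Let $K_h$ be the corresponding cone, in its own variables $\mathbf v^h$.

Choose distinct numbers $\gamma_h>0$ and any numbers $\beta_h>0$. With additional variables $\boldsymbol\mu,\boldsymbol\nu\ge\mathbf 0$ and $\omega$, let $\mathrm{LP}^\infty$ maximize

$$\sum_h(\gamma_h\mu_h-\beta_h\xi_0^h)$$

subject to

$$\mathbf v^h\in K_h,\qquad\xi_0^h\le\mu_h\qquad(h=1,\ldots,H),\tag{7}$$

$$\mu_h\le\nu_h,\qquad\nu_h\le\mu_h\qquad(h=1,\ldots,H),\tag{8}$$

$$\sum_g\mu_g\le1,\qquad\omega+\sum_g\xi_0^g\ge1,\tag{9}$$

$$\omega+\sum_g\xi_0^g-\sum_gr^g-\sum_{g\ne h}\mu_g\le1\qquad(h=1,\ldots,H).\tag{10}$$

Let $\mathbf x^0$ be the point with $\omega=1$ and all other variables zero. For $\mathbf v\in K_h$, let $\mathbf x(h,\mathbf v)$ be the point with $\boldsymbol\mu=\boldsymbol\nu=\mathbf e^h$, $\mathbf v^h=\mathbf v$, $\omega=1-\xi_0$, and all other variables zero. The feasible region is compact, and the unique optimal solution is $\mathbf x(h,\mathbf 0)$ for the index $h$ with the largest $\gamma_h$. It will be shown that

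$$\Lambda=\{\mathbf x^0\}\cup\bigcup_h\Big(\{\mathbf x(h,\mathbf 0)\}\cup\{\mathbf x(h,\lambda\mathbf v(\mathbf p)):\mathbf p\in S_h,\ 0\le\lambda\le1\}\Big).\tag{11}$$

The theorem then follows with

$$\Phi(\mathbf x)=\mathbf a^1+\sum_h\mu_h(\mathbf a^h-\mathbf a^1)+\sum_hL_h\boldsymbol\xi^h,$$

which sends $\mathbf x^0$ to $\mathbf a^1$ and the $h$th set in (11) onto $T_h$.

*Every point in (11) is a limit.* Let $\eta>0$ be small. Replacing $\mu_g\le\nu_g$ by $(1+\eta)\mu_g\le\nu_g$ forces $\mu_g=\nu_g=0$, and hence $\mathbf v^g=\mathbf 0$. Doing this for all $g$ leaves only the point $\mathbf x^0$. Doing it for all $g\ne h$ makes $\mathbf x(h,\mathbf 0)$ the unique optimal solution.

To obtain $\mathbf x(h,\lambda\mathbf v(\mathbf p))$, make two further changes to the latter problem. Turn $K_h$ into the ray through $\mathbf v(\mathbf p)$ by Lemma 2.2, and add $\eta\lambda(\omega+\xi_0^h)-\eta\xi_0^h$ to the left side of row $h$ of (10). At feasible points, that row reads

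$$(1+\eta\lambda)(\omega+\xi_0^h)-\eta\xi_0^h\le1.$$

Together with (9), it implies that $\xi_0^h\ge\lambda$, and that $\omega=1-\lambda$ if equality holds. The point $\mathbf x(h,\lambda\mathbf v(\mathbf p))$ is feasible and is therefore the unique optimal solution. All of these changes preserve zeros and can be made arbitrarily small.

*There are no other limits.* Let $(A^k)$ be admissible, and let $\mathbf x^k\in X(A^k)$ converge to $\bar{\mathbf x}$. Call $h$ *open* at $k$ if its two perturbed rows in (8) have a solution with $\mu_h>0$. By homogeneity, they then allow every $\mu_h\ge0$, with a suitable $\nu_h$. Pass to a subsequence on which the set $J$ of open indices is constant. For $g\notin J$, one has $\mu_g^k=0$, and so $\bar{\mathbf v}^g=\mathbf 0$.

*Case 1: $J$ is empty.* Feasibility of $\bar{\mathbf x}$ for $\mathrm{LP}^\infty$ gives $\bar{\mathbf x}=\mathbf x^0$.

*Case 2: $J$ has at least two elements.* Let $h$ maximize $\gamma_h$ over $J$, and let $g$ be another element of $J$. For $0<\delta<1/3$, set

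$$\mu_h=1-2\delta,\qquad\mu_g=\delta,\qquad\omega=1+\delta/2,$$

choose $\nu_h$ and $\nu_g$ to satisfy the perturbed rows (8), and set all other variables to zero. Rows (9) and (10) hold strictly, so this point is feasible for large $k$. Letting $k\to\infty$ and then $\delta\to0$ gives $\mathbf c\bar{\mathbf x}\ge\gamma_h$. Since $\bar{\boldsymbol\mu}$ vanishes outside $J$, this forces $\bar{\mathbf x}=\mathbf x(h,\mathbf 0)$.

*Case 3: $J=\{h\}$.* Increasing $\mu_h$ improves the objective and is limited only by the first row of (9), so $\bar\mu_h=1$. If $\bar\xi_0^h=0$, then $\bar{\mathbf x}=\mathbf x(h,\mathbf 0)$. Otherwise, apply Lemma 2.3 to the block $\mathbf v^h$.

Suppose that alternative (b) holds. Modify $\mathbf x^k$ by replacing this block with one half of the point provided by (b), and by setting

$$\omega=1-\bar\xi_0^h/2+r^*/4.$$

The perturbed rows (7), (8), and the first row of (9) still hold. The left side of the second row of (9) tends to $1+r^*/4$, while each left side in (10) has upper limit at most $1-r^*/4$. The modified point is thus feasible for large $k$. Its objective value is larger, because $\xi_0^h>0$ has been halved. This contradicts the optimality of $\mathbf x^k$.

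Hence (a) holds, that is, $\bar{\mathbf v}^h=\lambda\mathbf v(\mathbf p)$ with $\mathbf p\in S_h$ and $0<\lambda\le1$. Rows (9) and (10) give $\bar\omega=1-\lambda$, which proves (11). □

The redundancy condition in Conjecture 2.2 of Solow et al. (2002) excludes none of these sets. To see this, replace the LP by

$$\max\ \mathbf{cx}-\mathbf e\boldsymbol\sigma\quad\text{subject to}\quad A^\infty\mathbf x+\boldsymbol\sigma\le\mathbf b,\quad\boldsymbol\sigma\ge\mathbf 0,$$

whose limit set is $\Lambda\times\{\mathbf 0\}$. In any nearby feasible problem with the same zeros, deleting row $i$ makes $\sigma_i$ unbounded above, and deleting $\sigma_i\ge0$ lets it become negative. Thus no constraint is redundant.

The next theorem identifies a conclusion that survives without any regularity assumption. The extreme matrices in its proof are the ones familiar from the work of Oettli and Prager (1964) on systems with inexact coefficients.

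**Theorem 3.2** *If Assumption 1 holds, then $\Lambda$ is finitely linked, and hence so is every affine image of $\Lambda$.*

**Proof.** The first step is to show that $O(\epsilon)$ is finitely linked, with bounds that do not depend on $\epsilon\in(0,\epsilon_0]$. Start with any $A\in U(\epsilon)$ and $\mathbf x\in X(A)$, and repeat the following operation for as long as possible.

> Choose $(i,j)$ such that $x_j\ne0$ and $A_{ij}$ differs from $A^\infty_{ij}-\epsilon|A^\infty_{ij}|\operatorname{sign}(x_j)$, and change $A_{ij}$ to that value. If $\mathbf x$ is still optimal, keep it. Otherwise, replace it by an optimal solution of the new problem.

The operation decreases $A_{ij}x_j$, so $\mathbf x$ remains feasible. The optimal value therefore never decreases, and it increases strictly at each replacement. Each entry of $A$ takes at most three values during the process, so there are at most $3^{mn}$ replacements. While $\mathbf x$ is kept, the number of eligible entries decreases. The process thus stops, and by Lemma 2.4 its initial and final points are joined in $O(\epsilon)$ by at most $3^{mn}\ell_0$ segments.

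Let $A$ and $\mathbf x$ now denote the final matrix and point, and put

$$D=\{\mathbf x':\operatorname{sign}(x_j')\in\{0,\operatorname{sign}(x_j)\}\text{ for all }j\}.$$

The columns of $A$ with $x_j\ne0$ are determined by $\epsilon$ and the signs of $\mathbf x$, and hence so is the polytope $P(A)\cap D$. The set $X(A)\cap D$ is a face of this polytope that contains $\mathbf x$. One more segment, inside this face, leads to a vertex of $P(A)\cap D$.

There are at most $3^n$ such polytopes, each with at most $2^{m+n}$ vertices. Consequently, there is a set $V(\epsilon)\subseteq O(\epsilon)$ of at most $3^n2^{m+n}$ points such that every point of $O(\epsilon)$ is joined to $V(\epsilon)$ in $O(\epsilon)$ by at most $\ell=3^{mn}\ell_0+1$ segments.

To pass to the limit, list each $V(\epsilon)$ as a tuple of length $3^n2^{m+n}$, allowing repetitions. By Observation 1.1, these tuples converge along some sequence $\epsilon_k\to0$. Let $V\subseteq\Lambda$ consist of the entries of the limiting tuple.

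Given $\bar{\mathbf x}\in\Lambda$, choose $\mathbf x^k\in O(\epsilon_k)$ converging to $\bar{\mathbf x}$, and join $\mathbf x^k$ to $V(\epsilon_k)$ by $\ell$ segments in $O(\epsilon_k)$, some possibly of length zero. Along a subsequence, all $\ell+1$ corners converge. The limiting path joins $\bar{\mathbf x}$ to $V$ and lies in $\operatorname{cl}O(\epsilon)$ for every $\epsilon>0$, hence in $\Lambda$. □

In the plane, the two preceding theorems meet.

**Theorem 3.3** *For a nonempty set $T\subseteq R^2$, the following are equivalent:*

*(a) $T$ is an affine image of the limit set of an LP, in any number of variables, that satisfies Assumption 1.*

*(b) $T$ is compact, semialgebraic, and finitely linked.*

*(c) $T$ is a finite union of compact star-shaped semialgebraic sets.*

**Proof.** Observation 1.1 and Theorem 3.2 show that (a) implies (b). Lemma 2.5 shows that (b) implies (c), and Theorem 3.1 shows that (c) implies (a). □

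**Example 3: Sets That Are, and Are Not, Images of Limit Sets.** Consider

$$T_1=\{(x,y):0\le x\le1,\ 0\le y\le x^2\},\qquad T_2=\{(x,y):0\le x\le1,\ x^2\le y\le2x^2\}.$$

The set $T_1$ is star-shaped about $(1,0)$, so it occurs. The set $T_2$ does not: the origin is neither isolated in $T_2$ nor an endpoint of a nondegenerate segment in it, so (c) fails. A circle is excluded for the same reason.

In contrast, the closed $\delta$-neighborhood of any nonempty compact semialgebraic set occurs, in every dimension and for every $\delta>0$. Indeed, each of its points is seen from a point of a finite $\delta$-net of the original set.

The construction also determines what can happen to the optimal objective function values.

**Corollary 3.1** *A subset of $R$ is the set of all limits of optimal values along admissible sequences, for some LP satisfying Assumption 1, if and only if it is a nonempty finite union of compact intervals and points.*

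**Proof.** The set in question is $\mathbf c\Lambda$, so necessity follows from Observation 1.1.

Conversely, a separate variable restricted to $[1,2]$ can be used to shift all limiting values by any constant. The given set may thus be assumed to have minimum 0. The set $\{0\}$ is obtained with $\mathbf c=\mathbf 0$. Otherwise, list the components other than $\{0\}$ as $[\alpha_h,\gamma_h]$, and use the LP (7)–(10) with these numbers $\gamma_h$. If $\alpha_h<\gamma_h$, take $S_h$ nonempty and $\beta_h=\gamma_h-\alpha_h$. If $\alpha_h=\gamma_h$, take $S_h$ empty, which the proof of (11) allows. Then (11) gives $\mathbf c\Lambda=\{0\}\cup\bigcup_h[\alpha_h,\gamma_h]$. □

The last theorem shows that boundedness of the optimal values cannot replace Assumption 1 in the restriction on images. Here the optimal solutions may diverge while their images converge.

**Theorem 3.4** *Let $T\subseteq R^q$ be any nonempty compact semialgebraic set. There are an LP that has an optimal solution and whose feasible region is a ray, and an affine map $\Phi$, such that $T$ is exactly the set of limits of $\Phi(\mathbf x^k)$, where $(A^k)$ is admissible, $\mathbf x^k\in X(A^k)$, and $(\mathbf{cx}^k)$ is bounded.*

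**Proof.** Fix $\mathbf a\in T$, write $T-\mathbf a=L(S)$ by Lemma 2.1, and let $\Phi(\mathbf x)=\mathbf a+L\boldsymbol\xi$. With additional variables $\alpha,\alpha',M,M'\ge0$, consider

$$\begin{array}{ll}\max&\xi_0+\alpha\\ \text{s.t.}&\mathbf v\in K,\qquad\xi_0\le1,\\ &\alpha'\le\alpha,\qquad\alpha-\alpha'\le r,\\ &M\le M',\qquad\xi_0+\alpha\le M-M'.\end{array}$$

The feasible region is the ray on which $M=M'$ and all other variables vanish, so the optimal value is 0.

Given $\mathbf p\in S$, apply Lemma 2.2, replace $\alpha'\le\alpha$ by $\alpha'\le(1-\eta)\alpha$, and replace $M\le M'$ by $(1-\eta)M\le M'$. Then $r=\alpha=0$ at every feasible point, while $M-M'$ can be arbitrarily large. The optimal value is 1, and every optimal solution has $\boldsymbol\xi=\mathbf p$. Thus each point of $T$ is obtained.

Conversely, let $(\mathbf x^k)$ be as in the statement. By Observation 1.1, applied to the rows $\mathbf v\in K$ and $\xi_0\le1$, a subsequence of $(\mathbf v^k)$ converges to some $\bar{\mathbf v}$. If $\bar\xi_0=0$, the limit of $\Phi(\mathbf x^k)$ is $\mathbf a$.

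Otherwise, the optimal value is positive for large $k$. The only inhomogeneous row is then binding, so $\bar\xi_0=1$. Also, the right side of the last perturbed row is positive at $\mathbf x^k$, so rescaling $(M,M')$ accommodates any values of $\xi_0$ and $\alpha$. If alternative (b) of Lemma 2.3 held, then any fixed $\alpha>r^*$, with $\alpha'=\alpha-r^*/2$, would be feasible for large $k$, and the optimal values would be unbounded. Hence $\bar{\boldsymbol\xi}\in S$, and the limit lies in $T$. □

## Summary

For sequences of solvable LPs that preserve zeros and converge to an LP with a nonempty compact feasible region, the limits of optimal solutions can be far from polyhedral. Every finite union of compact star-shaped semialgebraic sets is an affine image of a limit set, even when the limiting optimal solution is unique and no constraint is redundant (Theorem 3.1). What does survive without the third assumption of Solow et al. (2002) is that the limit set is compact, semialgebraic, and finitely linked (Theorem 3.2). For images in the plane and for the optimal values, nothing stronger is true (Theorem 3.3 and Corollary 3.1).

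In three or more dimensions, the characterization is not complete. The patch in Example 2 is not a finite union of star-shaped sets, because only two lines of the paraboloid pass through each of its points. The condition of Theorem 3.1 is therefore not necessary there. Whether every nonempty compact, semialgebraic, finitely linked set occurs is left open.
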